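# Multi-User Privacy Mechanism Design with Imperfect Access to the Private Data: The Limits of Parallel Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent releases one message $U$ to $K$ users. User $j$ demands a sub-vector $C_j$ of the useful data $Y$, the leakage $I(X;U)$ about the private data $X$ is bounded, and the $N$ components of the data are independent. Zamani, Oechtering and Skoglund bounded the loss from treating the components in parallel when the agent sees $X$. This paper asks how far that decomposition extends when the agent sees only a noisy version of $X$, or none.

For memoryless components of length $n$ with $I(X_i;Y_i)>0$ and leakage of order $\sqrt n$, the optimal weighted utility is found up to $o(\sqrt n)$. At this precision, parallel mechanisms are optimal for all demands exactly when the agent can compute $P(Y_i|X_i)$ for all but at most one $i$. If the agent can do so for no $i$, optimal mechanisms must realize every almost entropic function as the weights and the leakage vary. With unit weights and identically demanded components merged, parallel mechanisms reach the utility $\sum_jH(C_j|X)$ with at most $K+\frac12$ times the least possible leakage, and binary examples require a factor $(1-o(1))K$. Finally, for an explicit family of sources with hidden private data and growing alphabets, it is undecidable whether the limiting optimal utility reaches a given rational number.

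## I. Introduction

The privacy funnel [3] trades utility against leakage, both measured by mutual information, for an agent who sees only the useful data. An agent who also sees the private data can use functional representations [4], [5]. The two scenarios are compared for a single user in [6].

Liu and Wang [2] consider several tasks on data with independent components. They prove that mechanisms acting separately on each component are optimal when each $X_i$ is a function of $Y_i$.

The closest work to ours is that of Zamani, Oechtering and Skoglund [1]. They allow arbitrary correlation between $X_i$ and $Y_i$, give the agent access to $X$, and reduce the problem to $N$ parallel problems up to an additive slack. At zero leakage, their mechanism gives user $j$ the utility $H(C_j|X)$ up to logarithmic terms. In both [1] and [2], therefore, the agent knows $X$.

In this paper the agent observes $Y_i$ and an arbitrary side observation $W_i$ of each component. We first derive upper and lower bounds for general finite sources, including a converse for unit weights (Theorem 1). We then consider memoryless components with $I(X_i;Y_i)>0$ and leakage of order $\sqrt n$.

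- Theorem 2 gives the exact $\sqrt n$ term of the trade-off for all demands and weights. Corollary 1 identifies the sources for which parallel mechanisms always attain it.
- Theorem 3 concerns the leakage needed to match the zero-leakage sum-utility of [1]. After identically demanded components are merged, the worst-case price of parallel mechanisms is a factor $(1+o(1))K$.
- Theorem 4 shows that the solution involves the entire almost entropic cone when none of the likelihoods $P(Y_i|X_i)$ is known to the agent. Four binary memoryless components already call for non-Shannon inequalities and nonlinear mechanisms.

Theorem 5 proves undecidability for a second, explicit family of sources.

Second-order results for a single source are known for privacy amplification [7], [8] and channel resolvability [9], and the case $N=1$ of Theorem 2 is of that kind. Our subject is the interaction between overlapping demands. Entropy functions were embedded in network coding problems by Chan and Grant [10], and our undecidability proof is a reduction from a theorem of Yashfe [11]. Lemma 3 uses the collision argument of privacy amplification and random binning [12], [13]. Lemma 2 adapts Razborov's random induction for submodular complexity measures [14], together with the observation behind Berkowitz's slice functions [15].

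## II. System Model and Problem Formulation

Sources and messages have finite alphabets, and logarithms are to base 2. The triples $(X_i,Y_i,W_i)$, $i\in[N]=\{1,\dots,N\}$, are mutually independent. The agent observes $O=(O_1,\dots,O_N)$, where $O_i=(Y_i,W_i)$.

A *mechanism* is a random variable $U$ such that $X-O-U$ is a Markov chain. It is *parallel* if $U=(U_1,\dots,U_N)$ and $P_{U|O}=\prod_iP_{U_i|O_i}$. User $j$ has weight $\lambda_j\ge0$ and demands $C_j=Y_{S_j}$, where $S_j\subseteq[N]$. The design problem is

$$
h^K_\epsilon=\sup_{P_{U|O}:\ I(X;U)\le\epsilon}\ \sum_{j=1}^K\lambda_jI(C_j;U).\tag{1}
$$

We write $\mu_i=\sum_{j:i\in S_j}\lambda_j$ and $\bar\mu=\max_i\mu_i$.

**Remark 1.** For $W=X$, (1) is the problem of [1]. For constant $W$, the Markov chain $X-Y-U$ of [2] is restored, and we say that $X$ is *hidden*.

**Remark 2.** We call the demands *separated* if every component is demanded and no two components are demanded by the same set of users. This can always be arranged by deleting and merging components. Merging leaves (1) unchanged and enlarges the class of parallel mechanisms.

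All set functions below are defined on the subsets of $[N]$ and vanish at $\emptyset$. A vector $r\in\mathbb R^N$ is identified with the *modular* function $r(S)=\sum_{i\in S}r_i$. A function of the form $S\mapsto H(A_S)$, for a finite random vector $(A_1,\dots,A_N)$, is *entropic*. The closure of the set of entropic functions is the *almost entropic cone* $\overline{\Gamma^*_N}$. We use three known facts.

- **(F1)** [16] $\overline{\Gamma^*_N}$ is a convex cone.
- **(F2)** [17, Th. 1] If $f\in\overline{\Gamma^*_N}$, then $f^{\rm ti}\in\overline{\Gamma^*_N}$, where $f^{\rm ti}(S)=f(S)-\sum_{i\in S}\big(f([N])-f([N]\setminus\{i\})\big)$.
- **(F3)** [11, Th. 1] No algorithm decides, given $N$ and an integer-valued $f$, whether $f\in\overline{\Gamma^*_N}$.

Define

$$
\mathcal E_N=\{f-r:\ f\in\overline{\Gamma^*_N},\ r\text{ modular}\}.
$$

The linear map $d\mapsto d^{\rm ti}$ sends modular functions to zero, so (F2) gives $\mathcal E_N=\{d:d^{\rm ti}\in\overline{\Gamma^*_N}\}$. Hence $\mathcal E_N$ is a closed convex cone of submodular functions. If $d$ is nondecreasing, then $d-d^{\rm ti}$ is nonnegative and modular, hence entropic. So a nondecreasing function lies in $\mathcal E_N$ if and only if it lies in $\overline{\Gamma^*_N}$.

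The *deficit* of a mechanism is

$$
D_U(S)=H(Y_S|X)-I(Y_S;U)=H(Y_S|U)-\sum_{i\in S}I(X_i;Y_i).
$$

Since $H(Y_S|U)$ is an average of entropic functions, $D_U\in\mathcal E_N$. If $U$ is parallel, then $D_U$ is modular. The objective in (1) equals

$$
\sum_i\mu_iH(Y_i|X_i)-\sum_j\lambda_jD_U(S_j).\tag{2}
$$

Finally, define the random variables

$$
\ell_i=-\log P(Y_i|X_i),\qquad m_i=\mathbb E[\ell_i|O_i],\qquad \Xi_i=m_i-\ell_i .
$$

Thus $\Xi_i$ is the agent's error in estimating $\ell_i$. For a random vector $G$ with independent, integrable, centered entries, let

$$
\Phi_G(d)=\mathbb E\max_{S\subseteq[N]}\{G(S)-d(S)\}.
$$

This functional is convex and 1-Lipschitz in the maximum norm, and $\Phi_G(d)\ge-d(S)$ for every $S$. For modular $r$ it equals $\sum_i\mathbb E(G_i-r_i)^+$. Here $x^\pm=\max\{\pm x,0\}$.

## III. Main Results

We derive upper and lower bounds on $h^K_\epsilon$ and then study two special cases.

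### A. Upper bounds on $h^K_\epsilon$

The first lemma is a change of measure applied to all subsets at once. Let $\mathcal W$ denote the 1-Wasserstein distance on $\mathbb R$.

**Lemma 1.** *For a mechanism $U$, let $\Delta(S)=m(S)-\log\frac{P(Y_S|U)}{P(Y_S)}$. This is a function of $(O,U)$ with mean $D_U(S)$, and*

$$
I(X;U)+N\ge\mathbb E\max_S\{\Xi(S)-\Delta(S)\}.\tag{3}
$$

*Moreover, for every $G$ as above,*

$$
\Phi_G(D_U)\le I(X;U)+N+\sum_i\mathbb E\,\mathcal W(P_{\Xi_i|O_i},P_{G_i}).\tag{4}
$$

*Proof.* Put $\imath=\log\frac{P(X,U)}{P(X)P(U)}$. By Bayes' rule,

$$
2^{\Xi(S)-\Delta(S)}=\frac{P(Y_S|U)P(X_S|Y_S)}{P(X_S)}.
$$

Summing over the support,

$$
\mathbb E\,2^{\Xi(S)-\Delta(S)-\imath}=\sum_{x,y_S,u}\frac{P(x,y_S,u)}{P(x,u)}\,P(u)P(y_S|u)P(x_S|y_S)P(x_{S^c})\le1,
$$

because the fraction is at most 1. Adding over the $2^N$ sets and applying Jensen's inequality gives (3).

Given $(O,U)$, the function $\Delta$ is fixed and the $\Xi_i$ are independent with laws $P_{\Xi_i|O_i}$. The maximum in (3) is 1-Lipschitz in each $\Xi_i$. Its conditional mean is therefore at least $\Phi_G(\Delta)-\sum_i\mathcal W(P_{\Xi_i|O_i},P_{G_i})$. Convexity of $\Phi_G$ gives (4). ∎

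The objective involves only $K$ values of $D_U$, whereas (3) involves all of them. The next lemma connects the two. For a vector $\phi$ of nonnegative integers, let

$$
\hat d(\phi)=\sum_{t\ge1}d(\{i:\phi_i\ge t\})
$$

be the Lovász extension of $d$ [18].

**Lemma 2.** *Let the demands be separated, with unit weights. Let $\xi_1,\dots,\xi_N$ be independent fair bits. Every submodular $d$ satisfies*

$$
\mathbb E\,\hat d(\mu+\xi)\le\tfrac12d([N])+\sum_{j=1}^Kd(S_j).
$$

*Proof.* Let $T_t=\{i:\phi_i\ge t\}$ for $t\ge0$. The level sets of $\phi+\mathbf 1_S$ are $T_t\cup(T_{t-1}\cap S)$, and submodularity gives

$$
d\big(T_t\cup(T_{t-1}\cap S)\big)\le d(T_t)+d(T_{t-1}\cap S)-d(T_t\cap S).
$$

Summing over $t\ge1$,

$$
\hat d(\phi+\mathbf 1_S)\le\hat d(\phi)+d(S).\tag{5}
$$

For $0\le j\le K$, let $\mu^j=\mathbf 1_{S_1}+\dots+\mathbf 1_{S_j}$, and let $\mathcal P_j$ be the partition of $[N]$ by membership in $S_1,\dots,S_j$. Let $\xi^j$ be constant on each cell of $\mathcal P_j$, with independent fair bits on different cells.

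The set $\{i:\mu^j_i+\xi^j_i\ge t\}$ depends on $\xi^j$ only through its values on the slice $\{i:\mu^j_i=t-1\}$. On this slice, membership in $S_1,\dots,S_{j-1}$ determines membership in $S_j$, so $\mathcal P_j$ and $\mathcal P_{j-1}$ agree there. Replacing $\xi^j$ by $\xi^{j-1}$ thus preserves the law of each individual level set. By linearity of expectation and (5),

$$
\mathbb E\,\hat d(\mu^j+\xi^j)=\mathbb E\,\hat d(\mu^j+\xi^{j-1})\le\mathbb E\,\hat d(\mu^{j-1}+\xi^{j-1})+d(S_j).
$$

The induction starts from $\mathbb E\,\hat d(\xi^0)=\frac12d([N])$. The cells of $\mathcal P_K$ are singletons, so $\xi^K$ has the law of $\xi$. ∎

**Theorem 1.** *Let the demands be separated, with unit weights. Put $\tau_i=\frac12\min_\nu\mathbb E|\Xi_i-\nu(O_i)|$, where $\nu$ ranges over real functions. For every source and every $\epsilon\ge0$,*

$$
h^K_\epsilon\le\sum_i\mu_iH(Y_i|X_i)+\big(\bar\mu+\tfrac12\big)(\epsilon+N)-\sum_i\tau_i .
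$$

*Proof.* Fix a feasible $U$, and let $\nu_i$ be a conditional median of $\Xi_i$ given $O_i$. Set $\xi_i=1$ if $\Xi_i>\nu_i$ and $\xi_i=0$ if $\Xi_i<\nu_i$. Break ties with fresh randomness so that $\Pr(\xi_i=1|O_i)=\frac12$. Then $\xi$ consists of independent fair bits and is independent of $(O,U)$. Also,

$$
\mathbb E\big[\Xi_i(\xi_i-\tfrac12)\big]=\mathbb E\big[(\Xi_i-\nu_i)(\xi_i-\tfrac12)\big]=\tau_i .
$$

Let $T_t=\{i:\mu_i+\xi_i\ge t\}$ for $1\le t\le\bar\mu+1$, and note that $T_1=[N]$. Each $T_t$ is independent of $\Delta$, so (3) gives

$$
\epsilon+N\ge\mathbb E\,\Xi(T_t)-\mathbb E\,D_U(T_t).
$$

Add these inequalities with coefficient $\frac12$ for $t=1$ and coefficient 1 otherwise. Using $\mathbb E\,\Xi_i=0$ and Lemma 2,

$$
\begin{aligned}
(\bar\mu+\tfrac12)(\epsilon+N)&\ge\sum_i\mathbb E\big[\Xi_i(\mu_i+\xi_i-\tfrac12)\big]-\mathbb E\,\hat D_U(\mu+\xi)+\tfrac12D_U([N])\\
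&\ge\sum_i\tau_i-\sum_jD_U(S_j).
\end{aligned}
$$

Now apply (2). ∎

### B. Lower bounds on $h^K_\epsilon$

Our mechanism hashes each component together with a secret salt. The salts of different components may be correlated.

Let $A=(A_1,\dots,A_N)$ be a finite random vector, and let $k_i$ be a nonnegative integer-valued function of $O_i$. Let $F_i$ be a uniformly random map from pairs $(y_i,a_i)$ to binary strings of length $\max k_i$. The source, $A$ and $F_1,\dots,F_N$ are mutually independent. Let $Z_i$ be the first $k_i$ bits of $F_i(Y_i,A_i)$, and release $U=(F,Z)$. This mechanism is parallel when the $A_i$ are independent.

**Lemma 3.** *The mechanism satisfies*

$$
I(X;U)\le\mathbb E\max_S\{k(S)-\ell(S)+\log P(A_S)\}+N+\sum_iH(k_i),\tag{6}
$$

*and, for every $S$,*

$$
I(Y_S;U)\ge\sum_{i\in S}\Big(\mathbb E\min\{k_i,-\log P(Y_i)\}-H(k_i)-1\Big)-H(A_S).\tag{7}
$$

*Proof.* We have $I(X;U)\le H(Z)-H(Z|X,F)$ and $H(Z)\le\sum_i(H(k_i)+\mathbb Ek_i)$.

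Condition on $(X,O,A)=(x,o,a)$, which fixes $y$, $k$ and $\ell$. Then

$$
P(Z|x,F)\le\sum_{y',a'}P(y'|x)P(a')\prod_i\mathbf 1\{F_i(y'_i,a'_i)\text{ and }F_i(y_i,a_i)\text{ agree in their first }k_i\text{ bits}\}.
$$

Group the terms by $S=\{i:(y'_i,a'_i)=(y_i,a_i)\}$. The mean of the right side over $F$ is at most $\sum_S2^{-\ell(S)}P(a_S)2^{-k(S^c)}$. Jensen's inequality gives

$$
H(Z|X,F)\ge\sum_i\mathbb Ek_i-\mathbb E\log\sum_S2^{k(S)-\ell(S)}P(A_S),
$$

and (6) follows.

For (7), start from

$$
I(Y_S;U)\ge H(Z_S|F,A)-H(Z_S|Y_S,F).
$$

The last entropy is at most $H(A_S)+\sum_{i\in S}H(k_i)$. Given $(F,A)$, the $Z_i$ are independent, so $H(Z_S|F,A)=\sum_{i\in S}H(Z_i|F,A)$. The same collision argument gives

$$
H(Z_i|F,A)\ge-\mathbb E\log\big(P(Y_i)+2^{-k_i}\big)\ge\mathbb E\min\{k_i,-\log P(Y_i)\}-1.\qquad∎
$$

**Example 1.** The slack in [1, Th. 1] is at most $H(X_i)$ per demanded component. This bound fails when $X$ is hidden.

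Let $Y_i$ consist of $L\ge3$ fair bits. Let $X_i=Y_i$ with probability $1/L$, and let $X_i$ be an erasure otherwise, so that $H(X_i)\le2$. One user demands all of $Y$, and $\epsilon=2$. A parallel mechanism has $I(X;U)=I(Y;U)/L$, so its utility is at most $2L$.

Now merge all components and apply Lemma 3 with constant salt and $k=N(L-2)$. Here $\ell$ is $L$ times the number of erasures, so $\mathbb E(k-\ell)^+\to0$ as $N\to\infty$ by Hoeffding's inequality. For large $N$ the leakage is at most 2, and the utility is at least $N(L-2)-1$. The loss per component is thus unbounded in $L$.

### C. Special case: memoryless components

In this subsection each $(X_i,Y_i,W_i)$ consists of $n$ independent copies of a fixed triple, and $I(X_i;Y_i)>0$. We fix $N$, the demands and the weights, and let $n\to\infty$. A parallel mechanism may process the $n$ letters of a component jointly.

Let $\sigma_i^2=\frac1n\mathbb E\,\Xi_i^2$, which does not depend on $n$, and let $G_i\sim\mathcal N(0,\sigma_i^2)$ be independent.

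We have $\sigma_i=0$ exactly when the agent can compute the number $P(Y_i|X_i)$ from $O_i$. This is the case in [1] and in the deterministic setting of [2]. In contrast, take a doubly symmetric binary source with crossover probability $p\in(0,\frac12)$, and let $W_i$ show each letter of $X_i$ except with erasure probability $\eta$. Then

$$
\sigma_i^2=\eta\,p(1-p)\log^2\frac{1-p}{p},\tag{8}
$$

which is positive for every $\eta>0$.

For $\theta>0$, define

$$
\gamma(\theta)=\inf\Big\{\sum_j\lambda_jd(S_j):\ d\in\mathcal E_N,\ \Phi_G(d)\le\theta\Big\}.\tag{9}
$$

Let $\gamma_{\rm par}(\theta)$ be the same infimum over modular $d$.

**Theorem 2.** *For memoryless components with $I(X_i;Y_i)>0$, the following hold.*

*(i) Uniformly over all mechanisms, $\Phi_G(D_U/\sqrt n)\le I(X;U)/\sqrt n+o(1)$.*

*(ii) For every $d\in\mathcal E_N$ there are mechanisms $U_n$, parallel if $d$ is modular, with*

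$$
I(X;U_n)\le\sqrt n\,\Phi_G(d)+o(\sqrt n),\qquad D_{U_n}(S)\le\sqrt n\,d(S)+o(\sqrt n)\quad\text{for all }S.
$$

*(iii) For every $\theta>0$,*

$$
h^K_{\theta\sqrt n}=\sum_i\mu_iH(Y_i|X_i)-\sqrt n\,\gamma(\theta)+o(\sqrt n).
$$

*The optimum over parallel mechanisms has the same expansion with $\gamma_{\rm par}$ in place of $\gamma$.*

*Proof.* (i) Realize the observations for all $n$ on one infinite i.i.d. sequence. Given that sequence, $\Xi_i$ is a sum of $n$ independent, centered, uniformly bounded terms, whose average variance tends almost surely to $\sigma_i^2$. By Lindeberg's theorem, or trivially if $\sigma_i=0$, the conditional law of $\Xi_i/\sqrt n$ tends weakly to that of $G_i$ almost surely.

The conditional second moments are bounded by a constant. The Wasserstein distances are therefore bounded and tend to zero almost surely, and so

$$
\mathbb E\,\mathcal W(P_{\Xi_i/\sqrt n\,|\,O_i},P_{G_i})\to0.\tag{10}
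$$

Apply (4) to the vector $\sqrt n\,G$.

(ii) Write $d=f-r$ with $f\in\overline{\Gamma^*_N}$. By adding a nonnegative modular function to both terms, we may assume that all $r_i\ge0$. Fix $\eta>0$, and choose a random vector whose entropy function $f'$ is within $\eta$ of $f$. If $d$ is modular, choose it with independent entries. Let $A$ consist of $\lfloor\sqrt n\rfloor$ independent copies of this vector, and put

$$
k_i=\lceil m_i+r_i\sqrt n\rceil .
$$

Then $0\le k_i=O(n)$, so $H(k_i)=O(\log n)$. We also have

$$
k(S)-\ell(S)\le\Xi(S)+\sqrt n\,r(S)+N,\qquad\mathbb E\big|\log P(A_S)+\sqrt nf'(S)\big|=O(n^{1/4}).
$$

By (6) and (10), $I(X;U)\le\sqrt n\,\Phi_G(f'-r)+o(\sqrt n)$.

For the utilities, let $J=k_i+\log P(Y_i)$. Its variance is $O(n)$. Its mean is $-I(X_i;Y_i)+O(\sqrt n)$, which is negative and of order $n$ for large $n$. Since $J^+\le(J-\mathbb EJ)^2/|\mathbb EJ|$, we get

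$$
\mathbb E\min\{k_i,-\log P(Y_i)\}=\mathbb Ek_i-\mathbb EJ^+=\mathbb Ek_i-O(1).
$$

Now (7) gives $D_U(S)\le\sqrt n\,(f'-r)(S)+O(\log n)$. Let $\eta\to0$ sufficiently slowly with $n$.

(iii) The functions $\gamma$ and $\gamma_{\rm par}$ are convex. They are finite on $(0,\infty)$, because modular functions with large entries are feasible and every feasible $d$ has $d(S)\ge-\theta$. Hence they are continuous there. By (2), part (i) gives the upper bound. Part (ii), applied with $\Phi_G(d)\le\theta'<\theta$, gives the lower bound as $\theta'\uparrow\theta$. ∎

**Corollary 1.** *The equality $\gamma=\gamma_{\rm par}$ holds for all demands and weights if and only if at most one $\sigma_i$ is positive.*

*Proof.* Suppose that $\sigma_i=0$ for $i<N$, and let $d$ be submodular. Put

$$
a_i=\min_{S\subseteq[i]}d(S)\quad(0\le i<N),\qquad a_N=\min_{S\ni N}d(S),\qquad r_i=a_i-a_{i-1}.
$$

Then $r_i\le0$ for $i<N$, and

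$$
\Phi_G(r)=\mathbb E\max\{-a_{N-1},\,G_N-a_N\}=\Phi_G(d).
$$

We show that $r(S)\le d(S)$ by induction on $|S|$. Let $i=\max S$, and let $T\subseteq[i-1]$ attain $a_{i-1}$. Then

$$
d(S)\ge d(S\cup T)-d(T)+d(S\cap T)\ge r_i+r(S\cap T)\ge r(S).
$$

So $r$ is at least as good as $d$ in (9).

Conversely, let $\sigma_1,\sigma_2>0$, and take one user of weight 1 with $S_1=\{1,2\}$. For a standard normal $g$, let $\psi_\sigma(t)=\mathbb E(\sigma g-t)^+$. This function is strictly increasing in $\sigma>0$ and strictly decreasing in $t$. Every modular $r$ satisfies

$$
\Phi_G(r)\ge\psi_{\sigma_1}(r_1)+\psi_{\sigma_2}(r_2)\ge\psi_{\sigma_1+\sigma_2}(r_1+r_2),
$$

so $\gamma_{\rm par}(\theta)\ge\psi^{-1}_{\sigma_1+\sigma_2}(\theta)$.

Now merge the two components and ignore the others. Theorem 2, applied to the merged component, gives $\gamma(\theta)\le\psi_\sigma^{-1}(\theta)$ with $\sigma=\sqrt{\sigma_1^2+\sigma_2^2}<\sigma_1+\sigma_2$. Thus $\gamma(\theta)<\gamma_{\rm par}(\theta)$. ∎

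**Remark 3.** If all $\sigma_i$ vanish, then $\gamma(\theta)=-\bar\mu\theta$. The formula of [1, Sec. III-D] for deterministic private data then holds up to $o(\sqrt n)$ at leakage $\theta\sqrt n$. In particular, for $W=X$ the slack in [1, Th. 2], which is linear in $n$, is unnecessary at this precision.

Next we measure how much parallel mechanisms can lose. With access to $X$, the utility $\sum_jH(C_j|X)-O(\log n)$ is attainable at zero leakage [1, Cor. 2]. By Theorem 2, the leakage needed to match it up to $o(\sqrt n)$ is, in units of $\sqrt n$,

$$
\theta^*=\inf\{\theta>0:\gamma(\theta)\le0\}.
$$

Define $\theta_{\rm par}$ in the same way from $\gamma_{\rm par}$, and let $\kappa=1/\sqrt{2\pi}$.

**Theorem 3.** *For memoryless components as above, separated demands and unit weights,*

$$
\frac{\kappa\sum_i\sigma_i}{K+\frac12}\le\theta^*\le\theta_{\rm par}\le\kappa\sum_i\sigma_i .\tag{11}
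$$

*For all large $K$ there is such an instance, with doubly symmetric binary components and hidden $X$, in which $\theta^*>0$ and $\theta_{\rm par}/\theta^*\ge(1-o(1))K$ as $K\to\infty$.*

*Proof.* The mean absolute deviation from the median is 1-Lipschitz with respect to $\mathcal W$. So (10) gives $\tau_i/\sqrt n\to\frac12\mathbb E|G_i|=\kappa\sigma_i$. Theorems 1 and 2 then give

$$
\gamma(\theta)\ge\kappa\sum_i\sigma_i-(K+\tfrac12)\theta,
$$

which proves the first inequality. The second is immediate, and the third follows by taking $d=0$. The instance is constructed in Appendix A. ∎

**Remark 4.** Suppose that all $N=2^K-1$ demand patterns occur and all $\sigma_i=1$. Then (11) gives $\theta^*=\Omega(N/\log N)$. A single user demanding all of the same data needs only $\kappa\sqrt N$.

We now show that the cone in (9) cannot be simplified. The next lemma uses the complementary slackness argument familiar from optimal transport.

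**Lemma 4.** *Let $b$ be a set function, and let $q$ be an integer larger than every $|b(S\cup\{i\})-b(S)|$. Assume one of the following.*

*(a) The $G_i$ are independent centered Gaussians with positive variances.*

*(b) The function $b$ is integer-valued, and the $G_i$ are independent and uniform on $\{-q,\dots,q\}$.*

*Choose $S^*$ uniformly among the maximizers of $G(S)-b(S)$. Put $\lambda_S=\Pr(S^*=S)$ and $\langle\lambda,d\rangle=\sum_S\lambda_Sd(S)$. Then $\Phi_G(b)>0$, and every $d$ satisfies*

$$
\Phi_G(d)\ge\Phi_G(b)+\langle\lambda,b-d\rangle.\tag{12}
$$

*If $\limsup\Phi_G(d_n)\le\Phi_G(b)$ and $\limsup\langle\lambda,d_n\rangle\le\langle\lambda,b\rangle$, then $d_n\to b$.*

*Proof.* We have $\Phi_G(b)\ge\mathbb E(G_1-b(\{1\}))^+>0$. The right side of (12) equals $\mathbb E[G(S^*)-d(S^*)]$, which proves (12).

Fix $S$ and $i\notin S$, and put $\beta=b(S\cup\{i\})-b(S)$. Consider the event that the entries of $G$ are at least $q$ on $S$ and at most $-q$ outside $S\cup\{i\}$. It has positive probability and is independent of $G_i$. On this event, the only possible maximizers are $S$ and $S\cup\{i\}$. The first is a maximizer exactly when $G_i\le\beta$, and the second exactly when $G_i\ge\beta$.

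In particular, all $\lambda_S$ are positive. Since $d_n(S)\ge-\Phi_G(d_n)$, the sequence $d_n$ is bounded. Any limit point $d$ gives equality in (12), so $S^*$ almost surely maximizes $G-d$ as well.

Put $\delta=d(S\cup\{i\})-d(S)$. The event above shows that, almost surely, $G_i\le\beta$ implies $G_i\le\delta$, and $G_i\ge\beta$ implies $G_i\ge\delta$. The law of $G_i$ has a positive density in case (a) and an atom at $\beta$ in case (b). Hence $\delta=\beta$. All increments of $d$ and $b$ agree, so $d=b$. ∎

**Theorem 4.** *Consider memoryless components as above with all $\sigma_i>0$, and let $b$ be any set function. Take one user for each nonempty $S$, with the weight $\lambda_S$ of Lemma 4, and let $\theta=\Phi_G(b)$. Then $\gamma(\theta)\ge\langle\lambda,b\rangle$, with equality if and only if $b\in\mathcal E_N$. In that case, all mechanisms $U_n$ with leakage at most $\theta\sqrt n$ and utility $h^K_{\theta\sqrt n}-o(\sqrt n)$ satisfy*

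$$
D_{U_n}/\sqrt n\to b .
$$

*Proof.* The inequality follows from (12). If $b\in\mathcal E_N$, then $b$ is feasible in (9) and equality holds. Conversely, if equality holds, a minimizing sequence tends to $b$ by Lemma 4, and $\mathcal E_N$ is closed. For the last claim, Theorem 2 shows that $D_{U_n}/\sqrt n$ satisfies the hypotheses of Lemma 4. ∎

**Remark 5.** Take four doubly symmetric binary components with $p\in(0,\frac12)$ and hidden $X$.

First let $b$ be a polymatroid that violates the Zhang–Yeung inequality [19]. Then $b\notin\mathcal E_4$, so replacing $\mathcal E_4$ in (9) by all submodular functions gives a strictly loose bound.

Next let $b$ be an entropic function that violates Ingleton's inequality (see [17]). Suppose that $U$ consists of a public seed and a seed-dependent $\mathbb F_2$-linear function of $Y$ and private fair bits. Given $U$, the vector $Y$ is uniform on an affine subspace, so $S\mapsto H(Y_S|U)$ satisfies Ingleton's inequality. Modular terms cancel in that inequality, so $D_U$ satisfies it too. By Lemma 4, every sequence of such mechanisms with leakage at most $\theta\sqrt n$ loses $\Omega(\sqrt n)$ in utility.

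### D. Special case: $X_i$ is a random prefix of $Y_i$

Fix positive integers $N$ and $q$. Let $Y_i$ consist of $2qn$ fair bits. Let the $G_i$ be uniform on $\{-q,\dots,q\}$, independent of each other and of $Y$. The private data $X_i$ is the prefix of $Y_i$ of length $(q+G_i)n$, and it is hidden.

**Theorem 5.** *For this family, no algorithm decides, given $N$, $q$, the demands, rational weights and rationals $\theta>0$ and $t$, whether*

$$
\limsup_{n\to\infty}\frac1n\,h^K_{\theta n}\ge t.\tag{13}
$$

*Proof.* We reduce from (F3). Let $b$ be an integer-valued input. We may assume that $b(\emptyset)=0$ and that $b$ is nondecreasing, since otherwise it is not almost entropic. Choose $q$ and $\lambda_S$ as in Lemma 4(b), with one user for each nonempty $S$. Put

$$
\theta=\Phi_G(b),\qquad t=\sum_S\lambda_S\big(q|S|-b(S)\big).
$$

All these numbers are rational and computable from $b$. We claim that (13) holds if and only if $b\in\overline{\Gamma^*_N}$.

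For this source $m_i=qn$, and $\Xi=nG$ is independent of $O$. By (4), every feasible $U$ satisfies $\Phi_G(D_U/n)\le\theta+N/n$.

Suppose that (13) holds. By (2), there are feasible mechanisms along a subsequence with $\limsup\langle\lambda,D_{U_n}/n\rangle\le\langle\lambda,b\rangle$. Lemma 4 gives $D_{U_n}/n\to b$, so $b\in\mathcal E_N$. Since $b$ is nondecreasing, it is almost entropic.

Conversely, let $b$ be almost entropic, and fix $\eta>0$. Let $A$ consist of $n$ independent copies of a vector whose entropy function is within $\eta$ of $b$, and take $k_i=qn$. Lemma 3 gives

$$
I(X;U)\le n(\theta+\eta)+o(n),\qquad I(Y_S;U)\ge n\big(q|S|-b(S)-\eta\big)-N.
$$

Release $U$ with probability $\theta/(\theta+2\eta)$, and an erasure otherwise. This multiplies the leakage and every utility by that probability, so the mechanism is feasible for large $n$. Letting $\eta\to0$ gives (13). ∎

**Remark 6.** For deterministic private data, [1] and [2] reduce the design problem to a linear program. By Theorem 5, no algorithm can produce, for every instance of the present family, a finite rational linear program whose value is the left side of (13).

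## IV. Conclusion

For memoryless components with $I(X_i;Y_i)>0$ and leakage of order $\sqrt n$, the parallel decomposition of [1] is second-order optimal for all demands precisely when the agent can compute all but at most one of the likelihoods $P(Y_i|X_i)$. In general, hashing with correlated salts is second-order optimal. For separated demands and unit weights, parallel mechanisms match the zero-leakage utility of [1] with at most $K+\frac12$ times the least possible leakage, and this factor is asymptotically sharp. For hidden random prefixes, comparing the limiting utility with a rational threshold is undecidable.

## Appendix A

We construct the instance of Theorem 3.

*The instance.* Let $s=\lfloor\sqrt K\rfloor$ and $c=\lceil2\log K\rceil$, with $K$ so large that $s+c<K$. Index the components by $i=(u,v)\in\{0,1\}^s\times\{0,1\}^c$, ordered coordinatewise by $\preceq$. User $j\le s+c$ demands the components whose $j$th bit is 1. The other users demand everything.

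The demands are separated, and every $S_j$ is an up-set of $\preceq$. Writing $|\cdot|$ for Hamming weight, we have $\mu_{uv}=K-s-c+|u|+|v|$. By (8) with $\eta=1$, we can choose crossover probabilities in $(0,\frac12)$ such that

$$
\sigma_{uv}=2^{-c}\binom{s}{|u|}^{-1}.
$$

Then $\sum_i\sigma_i=s+1$. Write $G_i=\sigma_ig_i$, with independent standard normal $g_i$.

*Parallel mechanisms.* Define $z_i$ by $\Pr(g_i>z_i)=\mu_i/(2K)$. Then $z_i\to0$ uniformly in $i$ as $K\to\infty$. For modular $r$,

$$
\Phi_G(r)\ge\sum_i\mathbb E\big[(G_i-r_i)\mathbf 1\{g_i>z_i\}\big]=\kappa\sum_i\sigma_ie^{-z_i^2/2}-\frac1{2K}\sum_jr(S_j).
$$

Therefore

$$
\theta_{\rm par}\ge(1-o(1))\,\kappa s.\tag{14}
$$

*Reduction to a transport problem.* The function

$$
\mathbf 1\{i\in S,\ i'\notin S\}=\mathbf 1\{S\cap\{i,i'\}\ne\emptyset\}-\mathbf 1\{i'\in S\}
$$

lies in $\mathcal E_N$, since its first term is the entropy function of one bit shared by $i$ and $i'$. So for modular $r$ and $B>0$,

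$$
d_B(S)=r(S)+B\sum_{i\prec i'}\mathbf 1\{i\in S,\ i'\notin S\}
$$

lies in $\mathcal E_N$. It satisfies $d_B(S_j)=r(S_j)$ for every $j$. By dominated convergence,

$$
\lim_{B\to\infty}\Phi_G(d_B)=\mathbb E\max_{S\text{ an up-set}}\{G(S)-r(S)\}.\tag{15}
$$

A *move* subtracts an amount $a\ge0$ from entry $i$ of a vector and adds it to an entry $i'\succeq i$. Its *cost* is $a(\mu_{i'}-\mu_i)$. A move never decreases the sum over an up-set.

Suppose that moves depending on $G$ turn $G$ into $R$, with expected total cost $Q$. Since $\mathbb EG=0$, we have $Q=\sum_i\mu_i\mathbb ER_i$. Let $r$ be $\mathbb ER$ with $Q/K$ subtracted at the top element, where $\mu_i=K$. Then $\sum_jr(S_j)=\sum_i\mu_ir_i=0$, and (15) gives

$$
\theta^*\le\frac QK+\sum_i\mathbb E|R_i-\mathbb ER_i|.\tag{16}
$$

It remains to make $R$ nearly deterministic at low cost. We use two rounds of moves.

*First round.* Whenever $u'$ is obtained from $u$ by changing one 0 to 1, move

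$$
\frac{\sigma_{uv}}{\kappa\,(s-|u|)}\,g_{uv}^+\,g_{u'v}^-
$$

from $(u,v)$ to $(u',v)$. Since $\mathbb Eg_i^\pm=\kappa$, the expected cost is $\kappa\sum_{|u|<s}\sum_v\sigma_{uv}=\kappa s$.

Using $\sigma_{uv}/(s-|u|)=\sigma_{u'v}/|u'|$, the resulting vector is

$$
R'_{uv}=\sigma_{uv}\Big[g_{uv}^+\Big(1-\frac{\alpha_{uv}}\kappa\Big)-g_{uv}^-\Big(1-\frac{\beta_{uv}}\kappa\Big)\Big].
$$

Here, with $v$ fixed, $\alpha_{uv}$ is the average of $g^-$ over the $s-|u|$ upper neighbors of $u$, and $\beta_{uv}$ is the average of $g^+$ over its $|u|$ lower neighbors. An empty average is 0.

Both averages are independent of $g_{uv}$. An average of $t\ge1$ such terms has mean $\kappa$ and variance at most $1/t$. Hence, for an absolute constant $C$,

$$
\|R'_{uv}\|_2\le C\sigma_{uv}\big((|u|+1)^{-1/2}+(s-|u|+1)^{-1/2}\big),
$$

where $\|\cdot\|_2$ is the root mean square. The $\sigma_{uv}$ sum to 1 for each value of $|u|$, so

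$$
\rho:=\sum_{u,v}\|R'_{uv}\|_2=O(\sqrt s).
$$

*Second round.* For every $(u,v)$, move $(R'_{uv})^+$ from $(u,v)$ to $(u,1^c)$, and move $(R'_{uv})^-$ from $(u,0^c)$ to $(u,v)$. The expected cost is at most $c\rho$. The result is

$$
R_{u,1^c}=\sum_v(R'_{uv})^+,\qquad R_{u,0^c}=-\sum_v(R'_{uv})^-,
$$

and all other entries are zero.

For fixed $u$, the $2^c$ variables $R'_{uv}$ are independent and identically distributed. Each of the two sums therefore has standard deviation at most $2^{-c/2}\sum_v\|R'_{uv}\|_2$. It follows that

$$
\sum_i\mathbb E|R_i-\mathbb ER_i|\le2\cdot2^{-c/2}\rho\le\frac{2\rho}K .
$$

Since $c=o(\sqrt s)$, (16) gives

$$
K\theta^*\le\kappa s+(c+2)\rho=(1+o(1))\,\kappa s.
$$

Also $\theta^*>0$ by (11). Together with (14), this gives $\theta_{\rm par}/\theta^*\ge(1-o(1))K$. ∎
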